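# The Possible Step Size Ranges of the Backward-Douglas-Rachford Splitting Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Backward-Douglas-Rachford method is designed to minimize $f+h-g$, where $f$ is $L$-smooth and $\rho$-weakly convex, $h$ is lower semicontinuous and $g$ is finite and convex. For coercive objectives and relaxation $\nu\in(0,2)$, Zhu and Wang proved subsequential convergence for all step sizes below $\bar\gamma=\min\{1/L,(2-\nu)/(2\rho)\}$. We define the *range* of an individual problem as the set of step sizes for which this conclusion holds from every starting point. For $0\le\rho\le L$, we prove that a set of positive numbers is the range of a problem in this class if and only if it contains $(0,\bar\gamma)$ and its complement is analytic in the sense of Suslin. The examples have $g=0$ and dimension at most 94, and they are semialgebraic when the complement is bounded. In particular, the range of a semialgebraic problem need not be an interval, or even a Borel set.

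**Keywords:** Backward-Douglas-Rachford Splitting Method, DC Programming, Step Size Range, Counterexample, Analytic Set

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)-g(x),\tag{1}$$

in which $f$ is $L$-smooth and $\rho$-weakly convex, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. This model contains the generalized difference-of-convex (DC) programs of Chuang *et al.* [1]. Pham *et al.* [2] introduced the following method for it.

**Algorithm 1.** Backward-Douglas-Rachford splitting method (BDRSM). Given $\gamma>0$, $\tau\ge0$, $\nu\in(0,2)$ and $y_0,z_0,w_0$, compute for $n=0,1,\dots$

$$
\begin{aligned}
x_{n+1}&\in\arg\min_x\{f(x)+\tfrac1{2\gamma}\|x-y_n\|^2\},\\
w_{n+1}&\in\arg\min_w\{g^*(w)-\langle w,z_n\rangle+\tfrac\tau2\|w-w_n\|^2\},\\
z_{n+1}&\in\arg\min_z\{h(z)+\tfrac1{2\gamma}\|z-(2x_{n+1}-y_n+\gamma w_{n+1})\|^2\},\\
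y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{aligned}
$$

For $g=0$ this is the relaxed Douglas-Rachford splitting method (DRSM). Li and Pong [3] gave a step size condition for nonconvex DRSM. Themelis and Patrinos [4] enlarged it to

$$\gamma<\bar\gamma:=\min\Big\{\frac1L,\frac{2-\nu}{2\rho}\Big\},\tag{2}$$

where $\rho\ge0$ and $1/0=\infty$, and showed by examples that this bound cannot be raised. For BDRSM, Zhu and Wang [5] recently replaced the more restrictive condition of [2] by (2). Bounds for related methods appear in [6] [7].

The constant in (2) is therefore settled, but an individual problem may tolerate larger steps. One could hope to improve [5] by showing that the step sizes which work for a given problem form an interval, or an open set. For semialgebraic data one might at least expect a finite union of intervals.

We disprove all these statements by determining exactly which sets occur. Fix $L>0$, $0\le\rho\le L$, $\nu$ and $\tau$. Theorem 9 shows that *the sets of failing step sizes of coercive problems (1) are precisely the analytic subsets of $[\bar\gamma,\infty)$*. Here a step size fails if subsequential convergence fails from at least one starting point. Every bounded set of this kind occurs for semialgebraic data. Except possibly at $\bar\gamma$ and $1/L$, the failing runs have uniquely solvable subproblems and a cluster point that is not critical.

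The construction rests on a degeneracy that is available just beyond either bound in (2). The $z$-subproblem can have a continuum of minimizers, each leading to a different next state. A constraint then selects among them according to a prescribed dynamical system, and one unstable coordinate sends every run that leaves the constraint set to a fixed point.

The closest earlier results we know are the tightness examples in [4]. For gradient methods, Goujaud *et al.* [8] construct cycles at given parameters, and Sohl-Dickstein [9] and Liu [10] report fractal boundaries between successful and unsuccessful step sizes. These works do not characterize the possible sets. Our auxiliary Lemma 2 uses two known ideas: storing a computation in the digits of a piecewise affine system (Moore [11], Blondel *et al.* [12]), and expressing the existence of an infinite branch as a recurrence (Harel [13]).

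Section 2 contains notation and two auxiliary lemmas. Section 3 gives the examples and the characterization. Section 4 lists questions left open.

## 2. Preliminaries

We write $\hat\partial$ and $\partial$ for the regular and limiting subdifferentials [14]. A point $z$ is *critical* if $0\in\nabla f(z)+\partial h(z)-\partial g(z)$. We use freely that projections of semialgebraic sets are semialgebraic (Tarski-Seidenberg).

A subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, as are projections of Borel subsets of Polish product spaces. The class is closed under countable unions and intersections. Every nondegenerate interval has an analytic subset that is not Borel. See [15, Section 14].

A *run* is an infinite sequence produced by Algorithm 1. It is *tie-free* if every subproblem along it has exactly one solution. If $g=0$, then $w_n=0$ for $n\ge1$, whatever $\tau$ is, and

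$$y_{n-1}=x_n+\gamma\nabla f(x_n),\qquad z_n\in\operatorname{prox}_{\gamma h}(v_n),\qquad v_n:=2x_n-y_{n-1}=x_n-\gamma\nabla f(x_n).\tag{3}$$

If such a run converges, then $z_n-x_n\to0$. By lower semicontinuity its limit satisfies $z\in\operatorname{prox}_{\gamma h}(z-\gamma\nabla f(z))$, so it is critical.

Put $B=2/(2-\nu)$ and

$$\beta(s)=\begin{cases}1-s^2/2,&|s|\le1,\\ (2-|s|)^2/2,&1\le|s|\le2,\\ 0,&|s|\ge2.\end{cases}$$

We call $f$ *elementary* if it is a sum of functions of the individual coordinates, each equal to $0$, $s^2/2$ or $\beta(s)$. Such an $f$ is nonnegative and 1-smooth.

**Lemma 1.** Let $f$ be elementary and let $(x_n,y_n,z_n)$ obey the $x$- and $y$-updates. Fix a coordinate and omit its index.

(i) If its summand is $0$ or $s^2/2$, then $x_{n+1}=(1-\lambda)x_n+\lambda z_n$, with $\lambda=\nu$ or $\lambda=\nu/(1+\gamma)$ respectively. A step with $|z_n|\le R$ preserves the bound $|x_n|\le BR$. If $|z_n|\le R$ eventually, then $\limsup|x_n|\le BR$. If $z_n$ is eventually constant, then $x_n$ and $y_n$ converge.

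(ii) If its summand is $\beta$ and $z_n=2B+3$ eventually, then $x_n$ and $y_n$ converge.

(iii) In all cases, if $|z_n|\le R$ eventually, then $\limsup|v_n|\le(1+\gamma)(B(R+2)+4)$.

*Proof.* The recursion in (i) follows from (3). The rest of (i), and (iii) for these summands, follow from $\lambda\le B(1-|1-\lambda|)$.

The function $\beta$ is nonnegative and vanishes outside $(-2,2)$. Hence $|x_n-y_{n-1}|\le2$, and $x_n=y_{n-1}$ when $|y_{n-1}|\ge2$. The identity

$$y_n=(1-\nu)y_{n-1}+\nu(z_n+y_{n-1}-x_n)$$

gives $\limsup|y_n|\le B(R+2)$, which proves (iii). In (ii) it gives $\limsup|y_n-(2B+3)|\le2B$. Thus $y_n>2$ eventually, and the recursion becomes an affine contraction. $\square$

We next encode an analytic set by a semialgebraic relation. A *chain* of a relation $\Gamma$ is a sequence with $(P_n,P_{n+1})\in\Gamma$ for all $n$. For $P\in\mathbb R^9$, let $s(P)$ be six times the first coordinate of $P$.

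**Lemma 2.** Let $K\subset(0,\infty)$ be bounded and analytic. There are relations $\Gamma(\gamma,\epsilon)\subset\mathbb R^9\times\mathbb R^9$, for $\gamma\in\mathbb R$ and $\epsilon\in[0,1]$, each containing $(0,0)$, such that $\{(\gamma,\epsilon,P,P'):(P,P')\in\Gamma(\gamma,\epsilon)\}$ is closed and semialgebraic and the following hold.

(i) If $(P,P')\in\Gamma(\gamma,\epsilon)$, both vectors satisfy $\|\cdot\|\le s(\cdot)/2\le\epsilon/2$. Each of $s(P),s(P')$ is at most $1+\epsilon$ times the other.

(ii) In $\Gamma(\gamma,\epsilon)$, $P$ determines $P'$. Two nonzero vectors occurring in its pairs are proportional only if they are equal.

(iii) If $\gamma\notin K$, every chain has $s(P_n)=O(1/n)$.

(iv) If $\gamma\in K$ and $\epsilon>0$, some chain has $s(P_n)=\epsilon$ and $s(P_{n+1})=\epsilon/(1+\epsilon)$ for infinitely many $n$.

*Proof.* For empty $K$ take $\Gamma=\{(0,0)\}$. Otherwise rescale $\gamma$ so that $K=\pi(\mathbb N^{\mathbb N})\subset[0,1/2]$ with $\pi$ continuous.

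For a finite sequence $u$ of natural numbers, let $I_u$ be the smallest closed interval with endpoints in $2^{-|u|-1}\mathbb Z$ that contains the images of all infinite extensions of $u$. Join $u$ to each of its one-term extensions by a directed edge labelled $I_u$. Along a branch $\mathbf u\in\mathbb N^{\mathbb N}$, the labels contain $\pi(\mathbf u)$ and their lengths tend to zero. Hence $\gamma\in K$ if and only if some infinite directed path has $\gamma$ in all its labels.

Name the vertices by distinct dyadic rationals in $[0,1)$. An edge is then a dyadic vector $e\in[0,1)^4$, with source $e_1$, target $e_2$ and label $[e_3,e_4]$. Write $e=\sum_{i=1}^m2^{-i}a_i$ with $a_i\in\{0,1\}^4$ and $m\ge1$, and associate with it the word $a_m\cdots a_1\#$. Concatenate the words of all edges. Numbering the 17 symbols $0,\dots,16$ gives a sequence $(W_i)_{i\ge1}$. Put $\sigma_0=\sum_i2W_i34^{-i}\in[0,1]$.

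We define a partial map $T_\gamma$ on states $(\ell,\sigma,\alpha,r,e)\in\mathbb R\times[0,1]^7$. If $\ell\le-1$, it adds 1 to $\ell$ and changes nothing else. If $\ell\ge0$, look for a symbol number $k$ and a bit $j$ such that

$$\sigma^+=34\sigma-2k\in[0,1],\qquad\alpha^+=3\alpha-2j\in[0,1].$$

There is at most one such pair, and two moves are allowed.

- *Read.* If $j=0$, move to $(\ell+1,\sigma^+,\alpha^+,r,e^+)$. Here $e^+=(e+a)/2$ if the symbol is $a\in\{0,1\}^4$, and $e^+=0$ if it is $\#$.
- *Reset.* If $j=1$, the symbol is $\#$, $e_1=r$ and $e_3\le\gamma\le e_4$, move to $(-\ell,\sigma_0,\alpha^+,e_2,0)$.

Otherwise $T_\gamma$ is undefined. Its graph, jointly in $\gamma$, is a finite union of closed polyhedra.

After one reset, $e$ is an actual edge whenever the current symbol is $\#$. A trajectory with infinitely many resets therefore traces an infinite path whose labels contain $\gamma$. So for $\gamma\notin K$, every infinite trajectory eventually has $\ell_{n+1}=\ell_n+1$.

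For $\gamma\in K$, take such a path and start at $(0,\sigma_0,\alpha,r,0)$, where $r$ is its first vertex. Choose the bits in $\alpha=\sum_i2j_i3^{-i}$ so that the resets select its successive edges. Then $(\ell_n,\ell_{n+1})=(0,1)$ infinitely often.

Finally, encode a state by

$$P=\frac{s}{6}\Big(1,\frac{\ell}{1+|\ell|},\sigma,\alpha,r,e\Big),\qquad s=\frac{\epsilon}{1+\epsilon|\ell|}.$$

Let $\Gamma(\gamma,\epsilon)$ consist of $(0,0)$ and the encoded graph of $T_\gamma$. Since $|\ell|$ changes by at most 1 in each move, (i) holds. The direction of a nonzero $P$ determines the state, which gives (ii). The two preceding paragraphs give (iii) and (iv).

For closedness, consider a convergent sequence of encoded pairs. If $s\to0$, the limit pair is $(0,0)$. Otherwise $\ell$ stays bounded, and the closed graph of $T_\gamma$ applies. $\square$

## 3. Step Size Ranges and Convergence Analysis

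Fix $L>0$, $\rho\in[0,L]$, $\nu\in(0,2)$ and $\tau\ge0$. We first find necessary conditions on the set of failing step sizes. We then construct examples beyond each of the two bounds in (2) and combine them.

**Assumption 1.** The function $f$ is $L$-smooth and $f+\frac\rho2\|\cdot\|^2$ is convex, $g$ is finite and convex, $h$ is proper and lower semicontinuous, and $F$ is coercive.

**Definition 1.** A step size $\gamma>0$ is *admissible* for a problem if the subproblems are solvable for all arguments, every run is bounded with $z_n-x_n\to0$, and every cluster point of $(z_n)$ in every run is critical. The admissible step sizes form the *range*. Its complement in $(0,\infty)$ is the *failure set*.

**Theorem 3.** [5, Theorem 7] Under Assumption 1, if $\gamma<\bar\gamma$, then every run is bounded, $z_n-x_n\to0$, and all cluster points of $(z_n)$ are critical.

The $w$-subproblem is always solvable, because $g$ is finite and convex. The other two are solvable for $\gamma<1/L$, because $f$ and $h=F-f+g$ are bounded below by an affine function minus $\frac L2\|\cdot\|^2$. Thus every $\gamma<\bar\gamma$ is admissible.

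**Lemma 4.** Under Assumption 1, the failure set is analytic.

*Proof.* If a proximal subproblem has a solution for one argument and step size $\gamma$, then it has one for all arguments and all smaller step sizes. So the step sizes with an unsolvable subproblem form a half-line or the empty set.

For a proper lower semicontinuous $\varphi$, choose a countable dense subset $\{(p_k,\varphi(p_k))\}$ of its graph. For continuous $q$, a point minimizes $\varphi+q$ exactly when its value is at most that of every $p_k$. Applying this to $f$, $g^*$ and $h$ shows that the pairs $(\gamma,\text{run})$ form a Borel subset of $(0,\infty)\times(\mathbb R^{4d})^{\mathbb N}$.

Let $G$ be the closure of $\{(z,h(z),v):v\in\hat\partial h(z)\}$. The set

$$E=\{(z,a):(z,a,w-\nabla f(z))\in G\text{ for some }w\in\partial g(z)\}$$

is a projection of a closed set, hence $\sigma$-compact. A point $z$ is critical exactly when $(z,h(z))\in E$, so the critical set is Borel.

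Boundedness, the condition $z_n-x_n\to0$, and the relation "$z$ is a cluster point of $(z_n)$" are Borel as well. The rest of the failure set is therefore the projection of a Borel set of triples $(\gamma,\text{run},z)$. $\square$

From now on $g=0$. Put $\gamma_0=1-\nu/2$, and fix an arbitrarily small $\gamma_-\in(0,\gamma_0)$.

**Definition 2.** A pair $(f,h)$ *realizes* $K$ if $f$ is elementary, $h$ is proper, lower semicontinuous and coercive, and the following hold for each $\gamma\ge\gamma_-$.

- (R1) There is a constant tie-free run.
- (R2) If $\gamma\notin K$, every run converges.
- (R3) If $\gamma\in K$, some bounded tie-free run has a noncritical cluster point of $(z_n)$.

It realizes $K$ *weakly at $\gamma'$* if, at $\gamma=\gamma'$ only, the run in (R3) is instead required to be bounded with $z_n-x_n\not\to0$.

The next lemma reduces the study of all runs to a recursion on a prescribed compact set. Its data are:

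- an elementary function $f_0$ on $\mathbb R^d$;
- a locally Lipschitz semialgebraic function $H(z,\theta)=H_\theta(z)$ on $\mathbb R^d\times U$, where $U$ is an open interval;
- a nonempty compact semialgebraic set $Z$ in the interior of a compact box $Q\subset\mathbb R^d\times U$.

We require that, for some $C>0$,

$$|H(z,\theta)-H(z,\theta^*)|\le C\big(\|z-z^*\|^2+|\theta-\theta^*|^2\big)\quad\text{for all }(z,\theta)\in Q,\ (z^*,\theta^*)\in Z.\tag{4}$$

If $H$ is smooth and $\partial_\theta H=0$ on $Z$, then (4) follows from the mean value theorem and the Lipschitz continuity of $\partial_\theta H$ on $Q$.

A *$(\gamma,\theta)$-orbit* is a sequence $(x_n,z_n)$ such that, with $v_n=x_n-\gamma\nabla f_0(x_n)$,

$$
\begin{gathered}
(z_n,\theta)\in Z,\qquad v_n-z_n\in\gamma\hat\partial H_\theta(z_n),\\
x_{n+1}+\gamma\nabla f_0(x_{n+1})=x_n+\gamma\nabla f_0(x_n)+\nu(z_n-x_n).
\end{gathered}\tag{5}
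$$

It is *minimizing* if each $z_n$ globally minimizes $H_\theta+\frac1{2\gamma}\|\cdot-v_n\|^2$. It is *strictly minimizing* if, in addition, no other minimizer $z$ has $(z,\theta)\in Z$.

**Lemma 5.** Assume (4). Let $\gamma_-\le\gamma_+<\gamma_*$, with $\gamma_*<1$ if $f_0$ involves $\beta$. Regard $f_0$ as a function $f$ on $\mathbb R^{d+2}$. There are $\Lambda>0$ and a lower semicontinuous semialgebraic $h$, bounded on its nonempty compact domain, with the following properties.

(i) For $\gamma\ge\gamma_-$, (R1) holds. If a run does not converge, then $\gamma\le\gamma_*$, and a tail of the run is a $(\gamma,\theta)$-orbit extended by the constant coordinates $(\Lambda\theta,0)$.

(ii) For $\gamma\in[\gamma_-,\gamma_+]$, every minimizing orbit, so extended, is a run. A strictly minimizing orbit gives a tie-free run.

(iii) If $H$ is $C^1$ near $(z,\theta)\in Z$ and $\nabla f_0(z)+\nabla H_\theta(z)\ne0$, then $(z,\Lambda\theta,0)$ is not critical.

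*Proof.* Put $\delta=\operatorname{dist}((z,\theta),Z)$ and $c_0=\frac1{2\gamma_+}-\frac1{2\gamma_*}$. Fix $\Lambda$ with $c_0\Lambda^2>3C$. Write points as $(p,t)$ with $p=(z,\Lambda\theta)$, and let $p^\circ$ have all coordinates $2B+3$. Define

$$
h(p,t)=-\frac{t^2}{2\gamma_*}+\begin{cases}-D,&(p,t)=(p^\circ,\pm M),\\ H(z,\theta),&\text{at other points with }(z,\theta)\in Q,\ \Lambda\delta\le|t|\le M,\\ +\infty,&\text{elsewhere.}\end{cases}
$$

We call $(p^\circ,\pm M)$ the *traps*. At an argument $(\tilde v,u)$, the objective of the $z$-subproblem is, up to a constant,

$$
H(z,\theta)+\frac{\|p\|^2}{2\gamma}-\frac{\langle\tilde v,p\rangle}{\gamma}+\phi(t),\qquad \phi(t)=\frac{(t-u)^2}{2\gamma}-\frac{t^2}{2\gamma_*},\tag{6}
$$

with $H$ replaced by $-D$ at the traps.

The possible values of $p$ lie in a compact set that does not depend on $D$ or $M$. By Lemma 1(iii), every run eventually has $\|\tilde v_n\|\le C_1(1+\gamma)$, where $C_1$ does not depend on $D$, $M$ or $\gamma$. Enlarge $C_1$ to cover the argument arising from $x=(p^\circ,M)$, and all extended orbits with $\gamma\le\gamma_+$. The latter is possible by (5), since $H$ is Lipschitz on $Q$.

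Let $N$ bound $\max_Q|H|+\big|\|p\|^2/(2\gamma)-\langle\tilde v,p\rangle/\gamma\big|$ for all these $p$ and $\tilde v$ and all $\gamma\ge\gamma_-$. Choose $D>2N$, and then $M$ with $c_0M^2>D+2N$. The function $h$ has the stated regularity.

(i) Let $u_n$ and $t_n$ be the last coordinates of $x_n$ and $z_n$, so that $u_{n+1}=u_n+\nu(t_n-u_n)$. Consider only indices large enough for the bound on $\tilde v_n$. Since $D>2N$, the equality $|t_n|=M$ forces $z_n$ to be a trap.

Suppose $u_n>0$. Then $\phi(-t)>\phi(t)$ for $t>0$, and $\phi'<0$ on $[0,(1+\gamma/\gamma_*)u_n]$. The function $h$ is even in $t$, and $|t|$ can be increased up to $M$ without leaving its domain. Hence

$$t_n\ge\min\{M,(1+\gamma/\gamma_*)u_n\}.\tag{7}$$

In particular $t_n$ lies between $u_n$ and $M$, so

$$(u_{n+1}-M)^2\le(u_n-M)^2-\nu(2-\nu)(t_n-u_n)^2.\tag{8}$$

If $0<u_n<2M$ at some index, then (8) keeps all later $u_n$ bounded away from zero and gives $t_n-u_n\to0$. By (7), $t_n=M$ eventually. The sequence $z_n$ then stays at a trap, and the run converges by Lemma 1. Negative $u_n$ is symmetric. Inequality (7) also shows that $x_n=z_n=(p^\circ,M)$ is a tie-free run, which proves (R1).

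A nonconvergent run therefore has $u_n=0$ or $|u_n|\ge2M$ at every large index. The second alternative cannot persist, because it gives $\big||u_{n+1}|-M\big|\le|1-\nu|(|u_n|-M)$. The first gives $|u_{n+1}|=\nu|t_n|<2M$. So eventually $u_n=t_n=0$. This requires $\gamma\le\gamma_*$, since otherwise increasing $|t|$ lowers (6).

Now write the selected point as $(z_n,\Lambda\theta_n,0)$, where $(z_n,\theta_n)\in Z$. Compare it with nearby points $(z,\Lambda\theta,\Lambda\delta)$, for which $\phi=O(\delta^2)$. Varying $z$ gives the subgradient inclusion in (5). Varying $\theta$ and using (4) shows that $\Lambda\theta_n$ equals the corresponding coordinate of $x_n$. That coordinate therefore does not move, and $\theta_n$ is constant.

(ii) Consider a minimizing $(\gamma,\theta_0)$-orbit and the argument $(v_n,\Lambda\theta_0,0)$. In (6), the point $(z_n,\Lambda\theta_0,0)$ costs at most $N$. A trap costs at least $c_0M^2-D-N>N$.

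For any other feasible point, apply (4) to $(z,\theta)$ and to $(z,\theta_0)$, using a point of $Z$ nearest to $(z,\theta)$. This gives

$$H(z,\theta)\ge H(z,\theta_0)-3C\delta^2-2C(\theta-\theta_0)^2.$$

The full proximal objective at that point is thus at least

$$H_{\theta_0}(z)+\frac{\|z-v_n\|^2}{2\gamma}+\Big(c_0-\frac{3C}{\Lambda^2}\Big)t^2+\Big(\frac{\Lambda^2}{2\gamma_+}-2C\Big)(\theta-\theta_0)^2.$$

Both coefficients are positive. The minimizers are therefore exactly the points $(z,\Lambda\theta_0,0)$ for which $(z,\theta_0)\in Z$ and $z$ minimizes the first two terms. The $x$-subproblems are strongly convex, so (ii) follows.

(iii) Near this point, $h$ is a $C^1$ function plus the indicator of $\{\Lambda\delta\le|t|\}$. At each point of that set, the directions $(e,0,\pm\Lambda)$ with $\|e\|\le1$ are feasible, where the sign agrees with that of $t$. Hence every regular normal $(n_z,n_\theta,n_t)$ satisfies $\|n_z\|\le\Lambda|n_t|$, and so does every limiting normal. Criticality at $t=0$ forces $n_t=0$, hence $n_z=0$, and hence $\nabla f_0(z)+\nabla H_\theta(z)=0$. $\square$

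We apply this first beyond the smoothness bound, with $L$ normalized to 1.

**Lemma 6.** Every bounded analytic $K\subset[1,\infty)$ is realized, weakly at 1, by a semialgebraic pair on $\mathbb R^{42}$. Here $f$ is a convex quadratic independent of $K$, and $h$ is bounded on its compact domain. In the runs of (R1) and (R3), $x_n$ is bounded uniformly in $n$ and $\gamma$.

*Proof.* Identify $\mathbb R^{40}$ with $\mathbb C^{10}\times\mathbb C^{10}$. Put $\omega=\theta+i\theta^2$, $\gamma_\theta=\sqrt{1+|\omega|^2}$ and

$$f_0(a,b)=\tfrac12\|b\|^2,\qquad H_\theta(a,b)=\frac{\|a-\omega b\|^2}{2\gamma_\theta^2}-\tfrac12\|b\|^2.$$

Choose $\theta_+>0$ with $K\subset[1,\gamma_{\theta_+}]$. Set $\gamma_+=\gamma_{\theta_+}$ and take any $\gamma_*>\gamma_+$. For $\xi,\eta\in\mathbb C^{10}$ let

$$J_\theta(\xi,\eta)=\big(\omega(\xi+\Delta),\ \xi+(1+\gamma_\theta)\Delta\big),\qquad\Delta=(\eta-\xi)/\nu.$$

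For $\theta>0$ this is a linear bijection. At $(a,b)=J_\theta(\xi,\eta)$ we have $a-\omega b=-\gamma_\theta\omega\Delta$.

Suppose $\gamma=\gamma_\theta>1$, $x=(\omega\xi_0,\xi_0)$ and $v=x-\gamma\nabla f_0(x)$. With $z=J_\theta(\xi,\eta)$ and $e=\xi-\xi_0$, the quantity $H_\theta(z)+\frac1{2\gamma}\|z-v\|^2$ equals, up to a constant,

$$\frac{\gamma^2-1}2\|\Delta\|^2+\frac{\gamma^2-1}{2\gamma}\|e+\Delta\|^2-\frac{\gamma-1}{2\gamma}\|e+(1+\gamma)\Delta\|^2=\frac{\gamma-1}2\|\xi-\xi_0\|^2.\tag{9}$$

So the minimizers are the points with $\xi=\xi_0$ and *arbitrary* $\eta$. By Lemma 1(i), the next value of $x$ is then $(\omega\eta,\eta)$.

*The set $Z$.* We need $\partial_\theta H=0$ on $Z$. Since $\bar\omega\omega'=\theta+2\theta^3+i\theta^2$, differentiation at the fixed point $z=J_\theta(\xi,\eta)$ gives

$$\gamma_\theta\,\partial_\theta H=\operatorname{Re}\Big(\bar\omega\omega'\sum_j\bar\Delta_j\xi_j\Big)+(\theta+2\theta^3)\Big(1+\frac1{\gamma_\theta}\Big)\|\Delta\|^2.$$

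We use the tenth coordinate to cancel this expression. For $0\le\theta\le\theta_+$ take

$$\xi=\theta(P,\zeta),\qquad\eta=\theta(P',\zeta e^{i\psi}),$$

where $(P,P')\in\Gamma(\gamma_\theta,c\theta)$, $|\zeta|=1$, $|\sin\psi|\le c_1\theta$ and $|\psi|\le\pi/2$. With $k=(1+1/\gamma_\theta)/\nu$, we obtain $\nu\gamma_\theta\partial_\theta H=\theta^3\Psi$, where

$$\Psi=\theta\sin\psi+(1+2\theta^2)\big[(2k-1)(1-\cos\psi)+\langle P'-P,P\rangle+k\|P'-P\|^2\big].$$

For small $c_1$, the derivative of $\Psi$ with respect to $\sin\psi$ is at least $\theta/2$ on the allowed interval, for all $0<\theta\le\theta_+$. At $\psi=0$ we have $|\Psi|=O(\|P\|^2+\|P'\|^2)=O(c^2\theta^2)$. Choose $c\le1/\theta_+$ so small that this is below $c_1\theta^2/2$. Then $\Psi=0$ has exactly one allowed solution, and it satisfies

$$|\psi|=O\big((\|P\|^2+\|P'\|^2)/\theta\big).\tag{10}$$

Let $Z$ consist of all the points $(J_\theta(\xi,\eta),\theta)$ with $\Psi=0$. At $\theta=0$ this gives only $z=0$. If $1\in K$, add the point $((0,b^*),0)$ for one fixed $b^*\ne0$. The set $Z$ is compact and semialgebraic, and $\partial_\theta H=0$ on it, so Lemma 5 applies.

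*The orbits.* Write $z_n=(a_n,b_n)$, $x_n=(\hat a_n,\hat b_n)$ and $r_n=a_n-\omega b_n$. The inclusion in (5) reads

$$\hat a_n-a_n=\frac{\gamma r_n}{\gamma_\theta^2},\qquad(\gamma-1)(\hat b_n-b_n)=\frac{\gamma\bar\omega r_n}{\gamma_\theta^2}.\tag{11}$$

For $\gamma\ne1$, (11) and Lemma 1(i) show that $q_n=\hat a_n-\omega\hat b_n$ satisfies

$$q_n=\frac{\gamma^2-\gamma_\theta^2}{(\gamma-1)\gamma_\theta^2}\,r_n,\qquad q_{n+1}=\Big(1-\frac{\nu\gamma}{1+\gamma}\Big)q_n.\tag{12}$$

**Case 1:** $\gamma\notin\{1,\gamma_\theta\}$. By (12), $r_n\to0$ geometrically. By (11), $z_n-x_n$ is summable, so the orbit converges.

**Case 2:** $\gamma=\gamma_\theta>1$. Now $q_n=0$. Write $z_n=J_\theta(\xi_n,\eta_n)$. Stationarity in (9) gives $\xi_n=\hat b_n$, and hence $\xi_{n+1}=\eta_n$. Thus $(P_n)$ is a chain of $\Gamma(\gamma,c\theta)$. If $\gamma\notin K$, then $\|P_n\|=O(1/n)$, the angles $\psi_n$ are summable by (10), and the orbit converges.

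Conversely, every chain defines a bounded orbit. It is strictly minimizing by (9), because $\xi$ determines $P'$ and $\psi$. For $\gamma\in K$, the chain of Lemma 2(iv) gives a cluster point with $\Delta\ne0$, hence with $a-\omega b\ne0$. Parts (ii) and (iii) of Lemma 5 now give (R3).

**Case 3:** $\gamma=1$. If $\theta>0$, then (11) gives $r_n=0$ and $\hat a_n=a_n$. So $z_n$ is constant and the orbit converges. If $\theta=0$ and $1\notin K$, then $z_n=0$, with the same conclusion.

If $1\in K$, take $\theta=0$ and $x_1=0$, and let $z_n$ alternate between $0$ and $(0,b^*)$. The proximal objective is $\|a\|^2$, so this orbit is minimizing and gives a bounded run. If $z_n-x_n$ tended to zero, so would $z_{n+1}-z_n$, which is false.

Every orbit with $\gamma\notin K$ converges, so Lemma 5(i) gives (R2). $\square$

One more coordinate removes the boundedness of $K$, although the resulting function is no longer semialgebraic.

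**Lemma 7.** Every analytic $K\subset[1,\infty)$ is realized, weakly at 1, by a pair on $\mathbb R^{43}$ in which $f$ is a convex quadratic.

*Proof.* For $j\ge1$, let $(f,h_j)$ realize $K_j=K\cap[1,j+1]$ as in Lemma 6. Choose $R_j\uparrow\infty$ bounding, in the maximum norm, both $\operatorname{dom}h_j$ and the points $x_n$ in the runs of (R1) and (R3). Put

$$E_j(x)=\min_z\Big\{h_j(z)+\frac{\|z\|^2}{2\gamma}-\frac{\langle x-\gamma\nabla f(x),z\rangle}\gamma\Big\}.$$

Let $N_j$ bound $|h_i|$ on its domain and $|E_i(x)|$, for all $i\le j$, $\gamma\ge\gamma_-$ and $\|x\|_\infty\le2BR_j$.

Add a coordinate on which $f$ does not depend. Set $h(z,s_j)=h_j(z)+c_j$, and $h=+\infty$ elsewhere, where $(s_j)$ and $(c_j)$ are positive and increasing. Write the new $x$-iterate as $(x_n,u_n)$. In the $z$-subproblem, index $j$ is cheaper than $i<j$ exactly when $u_n$ exceeds

$$T_{ij}=\frac{s_i+s_j}2+\gamma\,\frac{c_j-c_i+E_j(x_n)-E_i(x_n)}{s_j-s_i}.$$

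Let $\varepsilon=(1-|1-\nu|)/8$, so that $B\varepsilon\le1/4$, and let $T_j=s_j/2+\gamma c_j/s_j$. Choose recursively first $c_j\ge N_j+j$ and then $s_j$ so large that

$$2s_{j-1}\le\varepsilon s_j,\qquad s_j^2\ge4(j+1)c_j,\qquad|T_{ij}-T_j|<\varepsilon T_j\quad\text{whenever }\|x_n\|_\infty\le2BR_j.$$

The last condition can be met uniformly in $\gamma\ge\gamma_-$, by comparing the two summands separately. The function $h$ is lower semicontinuous and coercive.

Suppose $u_n=s_j$ and $\|x_n\|_\infty\le R_j$. Then $j$ is strictly cheaper than every higher index. For $\gamma\le j+1$ it is also strictly cheaper than every lower index, since $T_j\le3s_j/4$. This gives (R3), and with $j=1$ it gives (R1).

For (R2) it suffices to show that every run eventually keeps one index. Choose $J$ with $|u_1|\le s_J$ and $\|x_1\|_\infty\le R_J$. While the indices are at most $J$, Lemma 1(i) gives $\|x_n\|_\infty\le BR_J$ and $|u_n|\le Bs_J\le T_j/4$ for all $j>J$. Hence no higher index is ever chosen.

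Now let $J$ be the largest index chosen infinitely often. Eventually all indices are at most $J$ and $\|x_n\|_\infty\le2BR_J$. Suppose a lower index is chosen at such a time. Then $u_n<(1+\varepsilon)T_J$ and

$$|u_{n+1}|\le(1-8\varepsilon)|u_n|+2\varepsilon T_J.$$

If $|u_n|\le(1+\varepsilon)T_J$, this gives $|u_{n+1}|<(1-\varepsilon)T_J$. By induction $J$ is never chosen again, a contradiction. So $u_n<-T_J$, and

$$|u_{n+1}-s_J|\le|u_n-s_J|-6\varepsilon T_J.$$

Choosing $J$ does not increase $|u_n-s_J|$. Lower indices therefore occur only finitely often. $\square$

We turn to the weak convexity bound. With $\rho$ normalized to 1, this bound is $\gamma_0=1-\nu/2$.

**Lemma 8.** Let $\gamma_0<\gamma_+<1$. Every analytic $K\subset(\gamma_0,\gamma_+]$ is realized on $\mathbb R^{24}$, and $\{\gamma_0\}$ is realized weakly at $\gamma_0$ on $\mathbb R^3$. Both pairs are semialgebraic, with $\operatorname{dom}h$ compact.

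*Proof.* Take $\gamma_*\in(\gamma_+,1)$ and $f_0(x)=\sum_i\beta(x_i)$. For $\gamma\le\gamma_*$, the map $I-\gamma\nabla f_0$ is injective and equals $(1+\gamma)I$ on the cube $\|x\|_\infty\le1$. So if an orbit has $\|v_n\|\le1$ for all $n$, every $x_n$ lies in this cube. With $p_n=(1-\gamma)x_n/\nu$, we then have

$$z_n=p_{n+1}+\mu_\gamma p_n,\qquad v_n=\kappa_\gamma p_n,\qquad\mu_\gamma=\frac\nu{1-\gamma}-1,\qquad\kappa_\gamma=\frac{\nu(1+\gamma)}{1-\gamma}.\tag{13}$$

The number $\mu_\gamma$ exceeds $-1$, increases with $\gamma$, and equals 1 at $\gamma_0$.

For $\{\gamma_0\}$, apply Lemma 5 with $d=1$, $H(z,\theta)=|z|$ and $Z=\{(0,0)\}$. Orbits have $|v_n|\le\gamma$ and $p_{n+1}=-\mu_\gamma p_n$. They converge for $\gamma<\gamma_0$, and by boundedness they vanish for $\gamma>\gamma_0$. At $\gamma_0$, any small $p_1\ne0$ gives a minimizing orbit of period two with $z_n-x_n\not\to0$.

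For $K$, identify $\mathbb R^{22}$ with $\mathbb C^{11}$. For $\theta\in U=(\max\{0,1-\nu\},1)$ put

$$\lambda_\theta=\frac{\kappa_\theta}{\mu_\theta}>1,\qquad A_\theta=\frac{\lambda_\theta}{2\theta},\qquad O_\theta=\Big(\frac{1+i\theta}{1-i\theta}\Big)^k,$$

where the positive integer $k$ is chosen below. Write $z=O_\theta(z^1+iz^2)$ with *components* $z^1,z^2\in\mathbb R^{11}$, and define

$$H_\theta(z)=A_\theta\max\{\|z^1\|^2,\|z^2\|^2\}-\frac{\|z\|^2}{2\theta}.$$

This function is invariant under $z\mapsto iz$.

*The set $Z$.* Let $\theta\in[\gamma_0,\gamma_+]$ and $\epsilon=c(\mu_\theta-1)$, where $0<c\le1/2$ is small enough that $\epsilon\le1$. For $(P,P')\in\Gamma(\theta,\epsilon)$ write $s=s(P)$ and $s'=s(P')$. Consider the points

$$z=i^jO_\theta(\mu_\theta\xi+i\eta),\qquad\xi=(P,\zeta),\quad\eta=(P',\zeta'),\quad j\in\{0,1,2,3\},\tag{14}$$

where $\zeta,\zeta'\in\mathbb R^2$ satisfy $\|\xi\|=s$, $\|\eta\|=s'$ and $\det(\zeta,\zeta')\ge0$. By Lemma 2(i),

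$$\mu_\theta s-s'\ge(\mu_\theta-1-\epsilon)s\ge\epsilon s\ge s^2\ge\frac{\|z\|^2}{4\mu_\theta^2}.\tag{15}$$

So at a nonzero point (14), the component $\pm\mu_\theta\xi$ is strictly longer than the component $\pm\eta\ne0$, and $H$ is smooth nearby. There

$$\partial_\theta H=A_\theta'\mu_\theta^2s^2+\frac{\mu_\theta^2s^2+s'^2}{2\theta^2}+\frac{4kA_\theta\mu_\theta}{1+\theta^2}\langle\xi,\eta\rangle.\tag{16}$$

Let $Z$ consist of the pairs $(z,\theta)$ from (14) for which the right side of (16) vanishes. It is compact and semialgebraic, and it contains $(0,\theta)$ for each $\theta\in[\gamma_0,\gamma_+]$.

For $s>0$, this equation prescribes the value of $\langle\xi,\eta\rangle$. Since $s/s'\in[1/2,2]$, we can fix $k$, independently of $c$, so that this value is at most $ss'/4$ in modulus. The prescribed value of $\langle\zeta,\zeta'\rangle$ is then at most $ss'/2$ in modulus, whereas $\|\zeta\|\|\zeta'\|\ge3ss'/4$. Hence $P$, $P'$ and $\zeta$ determine exactly one $\zeta'$, and it has $\det(\zeta,\zeta')>0$.

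We now check (4). Let $(z^*,\theta^*)\in Z$ and $\Delta=\|z-z^*\|+|\theta-\theta^*|$. The function $\|z^1\|-\|z^2\|$ is Lipschitz on $Q$. By (15), there is a uniform $c_2>0$ such that, if $\Delta<c_2\|z^*\|^2$, the same branch of the maximum is active at $(z^*,\theta^*)$ and on the segment from $(z,\theta^*)$ to $(z,\theta)$. That branch is smooth and its $\theta$-derivative vanishes at $(z^*,\theta^*)$, which gives (4). Otherwise $\|z\|^2=O(\Delta)$, and

$$|H(z,\theta)-H(z,\theta^*)|=O(\|z\|^2|\theta-\theta^*|)=O(\Delta^2).$$

Thus Lemma 5 applies. On $Z$ we have $\|\nabla H_\theta(z)\|=O(\|z\|)$. We take $c$ so small that all orbits with $\gamma\le\gamma_*$ have $\|z_n\|,\|v_n\|\le1$, so that (13) holds.

*The orbits.* The inclusion in (5) is $v_n=D_nz_n$. Here $D_n$ multiplies the longer component by $1+\gamma(\lambda_\theta-1)/\theta>1$ and the shorter one by $1-\gamma/\theta$. By (13),

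$$D_{n+1}z_{n+1}=(\kappa_\gamma I-\mu_\gamma D_n)z_n.\tag{17}$$

If some $z_n$ is zero, all later terms vanish. Assume that none is zero.

**Case 1:** $\gamma\ne\theta$. Both factors of $D_n$ are nonzero, so each component of $z_{n+1}$ is proportional to the same component of $z_n$. If the longer component changed position, Lemma 2(ii) would give $(\xi_{n+1},\eta_{n+1})=(\eta_n,\xi_n)$. This contradicts $\det(\zeta,\zeta')>0$.

The position is therefore unchanged, so $z_{n+1}=\pm z_n$ and $D_{n+1}=D_n$. Now (17) gives $(\mu_\gamma\pm1)D_nz_n=\kappa_\gamma z_n$. This is impossible, because $\kappa_\gamma\ne0$, both components are nonzero, and the two factors of $D_n$ differ.

**Case 2:** $\gamma=\theta$. Here $p_n=i^{j_n}O_\theta\xi_n$, and (13) gives $p_{n+1}=i^{j_n+1}O_\theta\eta_n$. The first coordinates of $\xi_{n+1}$ and $\eta_n$ are positive, so $\xi_{n+1}=\eta_n$. Thus $(P_n)$ is a chain, and the orbit tends to zero if $\gamma\notin K$.

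Conversely, every nonzero chain defines a bounded orbit by these formulas. At $p=O_\theta\xi$, the proximal objective multiplied by $\theta$ is, up to a constant,

$$\frac{\lambda_\theta}2\max\{\|z^1\|^2,\|z^2\|^2\}-\kappa_\theta\langle\xi,z^1\rangle.$$

Its minimizers are given by $z^1=\mu_\theta\xi$ and $\|z^2\|\le\|z^1\|$. Exactly one of them has $(z,\theta)\in Z$. By invariance under multiplication by $i$, the orbit is strictly minimizing.

For $\gamma\in K$, Lemma 2(iv) supplies such an orbit with a nonzero cluster point. At that point, $\nabla f_0+\nabla H_\theta$ multiplies the nonzero shorter component by $-1-1/\theta$. Lemma 5 now gives (R1), (R2) and (R3). $\square$

**Theorem 9 (Characterization of step size ranges).** Let $L>0$, $0\le\rho\le L$, $\nu\in(0,2)$ and $\tau\ge0$. A set $K\subset(0,\infty)$ is the failure set of a problem satisfying Assumption 1 if and only if

$$K\text{ is analytic}\quad\text{and}\quad K\subset[\bar\gamma,\infty).$$

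For such $K$, the problem can be chosen with $g=0$, in dimension at most 94, so that:

(i) for $\gamma\in[\bar\gamma,\infty)\setminus K$, every run converges;

(ii) for $\gamma\in K\setminus\{\bar\gamma,1/L\}$, some bounded tie-free run has a noncritical cluster point of $(z_n)$;

(iii) if $K$ is bounded, then $f$ and $h$ are semialgebraic and $\operatorname{dom}h$ is compact.

*Proof.* Necessity follows from Theorem 3 and Lemma 4.

For sufficiency, note that $(cf,ch)$ with step size $\gamma$ has the same runs as $(f,h)$ with step size $c\gamma$. We use at most three scale factors $c$, and take $\gamma_-$ below each $c\bar\gamma$.

Treat $K\cap[1/L,\infty)$ with $c=L$, by Lemma 6 if it is bounded and by Lemma 7 otherwise. If $\bar\gamma=1/L$, no other piece is needed.

Otherwise $\bar\gamma=\gamma_0/\rho<1/L$. Pick $\gamma_1\in(\bar\gamma,1/L)$ and put $\rho_1=\gamma_0/\gamma_1<\rho$. Then $\rho\gamma_1<1$ and $\rho_1/L<1$. Lemma 8 with $c=\rho$ treats $K\cap(\bar\gamma,\gamma_1]$, and also $\{\bar\gamma\}$ if $\bar\gamma\in K$. With $c=\rho_1$ it treats $K\cap(\gamma_1,1/L)$.

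Take the separable sum of these problems. Its dimension is at most $43+24+3+24=94$. It satisfies Assumption 1, and its subproblems are always solvable because $f$ and $h$ are bounded below. Its runs are the tuples of runs of the summands, and a point is critical exactly when all its blocks are.

Property (R2) gives (i). For $\gamma\in K$, combine the failing run of the relevant summand with the constant runs (R1) of the others. This shows that $\gamma$ is not admissible and proves (ii). Step sizes below $\bar\gamma$ are admissible by Theorem 3. Lemmas 6 and 8 give (iii). $\square$

In the semialgebraic examples, $K$ is stored in the real coefficient $\sigma_0$ of Lemma 2. The second part of the next result shows that complicated ranges also occur with rational coefficients.

**Corollary 10.** (i) Some semialgebraic problem satisfying Assumption 1 has a range that is not a Borel set.

(ii) If $L$ and $\nu$ are rational, there is a single semialgebraic problem with rational coefficients satisfying Assumption 1 for which $\{j\ge1:(1+2^{-j})/L\text{ is admissible}\}$ is $\Pi^1_1$-complete.

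*Proof.* (i) Apply Theorem 9 to a non-Borel analytic subset of $[\bar\gamma,2\bar\gamma]$.

(ii) There is a uniformly computable sequence of trees $\mathcal T_j$ on $\mathbb N$ such that $\{j:\mathcal T_j\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete [16, Chapter 16]. In the proof of Lemma 2, use their disjoint union as the graph. Label each edge of $\mathcal T_j$ by the single point $(1+2^{-j})/4$, and test $\gamma/4$ against the labels. The resulting set $K$ consists of the numbers $1+2^{-j}$ for which $\mathcal T_j$ has an infinite branch.

The word listing the edges is now computable, so a counter machine prints it [17]. Replace $\sigma$ by a rational code for the control state of this machine and the numbers $2^{-m}$, one for each counter value $m$. Increments and decrements halve or double a coordinate. A zero test distinguishes the disjoint closed sets $\{1\}$ and $[0,1/2]$. A step that prints nothing is a read move that leaves $e$ unchanged, and a reset restores the initial configuration.

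The proofs of Lemmas 2 and 6 then apply, with a larger dimension and a larger normalizing constant in place of 6. All free constants in Lemmas 5 and 6 can be chosen rational, and quantifier elimination preserves rational coefficients. Scaling by $L$ completes the proof. $\square$

**Remark 1.** The examples of [4] show that $\bar\gamma$ cannot be increased for the whole class. Theorem 9 shows that, apart from analyticity, the condition of [5] is the only restriction on the failure set of an individual problem. For instance, a semialgebraic problem can fail at exactly one prescribed step size in $[\bar\gamma,\infty)$, or exactly at the irrational step sizes in $[\bar\gamma,2\bar\gamma]$. A step size condition given by finitely many polynomial inequalities in $\gamma$ defines a finite union of intervals, so no such condition describes the second range.

## 4. Conclusion

For $0\le\rho\le L$, the step size ranges of BDRSM under Assumption 1 are exactly the sets that contain $(0,\bar\gamma)$ and have an analytic complement. Every bounded failure set occurs for semialgebraic data in a fixed dimension.

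Several questions remain open. Our failing runs start at specially chosen points, so the possible ranges for almost every starting point are not determined. The examples use a nonconvex $h$ and a function $f$ that is not strongly convex, and either restriction might force more structure. We also do not know whether every unbounded analytic subset of $[\bar\gamma,\infty)$ is the failure set of a semialgebraic problem.
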